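# Private Learning Beyond Vector Sums Requires Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed differential privacy without an honest majority, even a large coalition of users and servers must learn little about any user outside it. Noisy vector sums meet this requirement without cryptographic assumptions, while oblivious transfer makes every central algorithm available. We ask whether a weaker assumption suffices for private learning. We show that a computationally private two-server protocol that selects among $d$ attributes with $o(\sqrt d)$ users, or learns parities with $o(2^{d/2})$ users, implies infinitely-often oblivious transfer. Vector sums attain both thresholds up to logarithmic factors. More generally, without such oblivious transfer, every two-server learner can be simulated by statistical queries. The results allow any amount of interaction and apply whenever the number of users does not depend on the security parameter.

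## 1 Introduction

In private selection, each of $n$ users holds a sample from an unknown distribution on $\{\pm1\}^d$, and a learner must name a coordinate whose mean is within $\alpha$ of the largest. Learning a finite hypothesis class reduces to this problem, with one coordinate per hypothesis.

The cost of $\varepsilon$-differential privacy depends on whom the users trust. With a central curator, it is $O(\log d/(\alpha\varepsilon))$ samples [MT07]. In the local model, learners are limited to statistical queries, and parities require exponentially many samples [KLNRS11].

Intermediate models replace the curator with a shuffler or with two non-colluding servers. Their basic tool is a noisy sum of vectors of bounded $\ell_2$ norm. Cheu, Joseph, Mao, and Peng [CJMP22] gave a sum protocol that stays private without an honest majority, and used it interactively to match central rates for Euclidean convex optimization. For selection, however, a vector sum needs about $\sqrt d/(\alpha\varepsilon)$ users. The known way to do better is secure computation from oblivious transfer (OT) [Ste20]. This leaves open whether OT is necessary, or whether pseudorandom generators or public-key encryption would do. The question is the learning version of Vadhan's problem of finding the minimal assumption behind computational differential privacy [Vad17].

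### 1.1 Our Contributions

1. We prove a dichotomy for efficient protocols. Either a protocol yields infinitely-often OT (io-OT), or the efficiently computable knowledge on the two sides of every cut is independent given what both sides know (Theorem 3.3).
2. Without io-OT, we show that a private protocol distinguishes distributions from a fixed reference only as well as one $\ell_2$ vector sum allows (Theorem 4.1). The argument resembles the analysis in [CJMP22], which tracks divergences between two *specific* executions and controls the sum of their squares. We use such instance-specific bounds in the converse direction.
3. We deduce that beating vector sums for selection or parity learning is equivalent to io-OT (Table 1). We also obtain a general statistical query simulation, and lower bounds for fully interactive robust shuffle protocols.

| Task | Without io-OT | With OT |
|---|---|---|
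| Selection | $\tilde\Theta(\sqrt d/(\alpha\varepsilon))$ (Thm. 4.5) | $O(\log d/(\alpha\varepsilon))$ |
| Parity learning | $\tilde\Theta(2^{d/2}/\varepsilon)$ (Thm. 4.5) | $O(d/\varepsilon)$ |
| Any finite task on i.i.d. data | Statistical queries (Thm. 4.6) | Central model |

*Table 1: Two-server protocols with computational privacy. The first two rows count users and leave out the non-private sampling term. The lower bounds and the simulation are proved here. The upper bounds are known.*

Two limits of these results should be stated at the outset. The OT we construct is secure for infinitely many values of the security parameter, and not necessarily for all. The number of users may depend arbitrarily on the learning problem, but not on the security parameter. The standard OT-based protocols satisfy this condition. We do not know whether either limit can be removed.

### 1.2 Additional Related Work

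Cheu and Ullman [CU21] proved $\sqrt d$ and $2^{d/2}$ lower bounds for pan-private algorithms and one-round robust shuffle protocols. We use their hard distributions, and Theorem 4.1 has the form of their indistinguishability lemma. Cheu and Yan [CY23] gave lower bounds for noninteractive multi-server protocols with statistical privacy, leaving open what interaction and computational privacy can do. Our results allow both. Asi et al. [AFN+26] study selection through fixed federated interfaces. With an honest majority, interaction recovers the central model without any assumption [BHNS20].

Computational differential privacy [BNO08, MPRV09] is known to imply OT for particular two-party functions, namely XOR [GKMPS16, HMSS19] and sufficiently accurate inner products [HMSTY25]. Those results do not directly apply to learning. Across any single cut, one side holds half of the samples and could run the central learner alone. Our proof therefore combines many cuts.

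Theorem 3.3 is modeled on the dichotomy of Haitner et al. [HNOSS18], which yields infinitely-often *key agreement*. Ours yields OT. Its statistical analogue for finite sources is known [Kil00, MPR12]. The proof uses Witsenhausen's device of summing correlated scores to obtain Gaussians [Wit75], and the pairing of reliable and unreliable transmissions due to Crépeau and Kilian [CK88]. Lemma 4.4 is a relative of the cut-and-paste lemma [BJKS04], and Algorithm 2 follows Feldman's multiplicative weights argument [Fel17]. Instance-specific privacy bounds go back to [CABP13].

## 2 Preliminaries

**Distributed Protocols.** Every algorithm implicitly receives a security parameter $1^\kappa$. PPT means uniform probabilistic time polynomial in $\kappa$. Throughout, $K\subseteq\mathbb N$ is infinite and $0<\varepsilon\le1$.

**Definition 2.1.** A *protocol* $\mathcal P$ is run by $n$ users with inputs $x_i\in\mathcal X$ and some servers without inputs. The parties are PPT, toss independent coins, and communicate over private pairwise channels. They end with a common output $z\in\mathcal Z$. The set of parties and the finite sets $\mathcal X,\mathcal Z$ do not depend on $\kappa$. The *view* $V_C$ of a coalition $C$ consists of its members' inputs, coins and received messages, together with $z$. We write $\bar C$ for the complement of $C$.

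**Computational Privacy.** We require privacy only against uniform adversaries that follow the protocol. Our lower bounds then hold under stronger definitions too.

**Definition 2.2.** $\mathcal P$ is *$(\varepsilon,\delta)$-private against $C$ on $K$* if, for every PPT $M$ and all $x,x'$ that differ in one user outside $C$,
$$\Pr[M(V_C(x))=1]\le e^\varepsilon\Pr[M(V_C(x'))=1]+\delta+o(1)$$
as $\kappa\to\infty$ in $K$. A *two-server* protocol has two servers and is private against every coalition that omits at least one of them. A *$\gamma$-robust* protocol has one server, the analyzer, and is private against every coalition that omits at least $\gamma n$ users.

Robust protocols include efficient, fully interactive shuffle protocols that are private against the same coalitions. To replace a shuffle of at most $N$ messages, encode the messages as positive integers. Their first $N$ power sums and their multiset determine each other in polynomial time, by Newton's identities. Users can reveal exactly these sums by applying pairwise canceling masks modulo a large power of two.

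**Oblivious Transfer.** We use the randomized, semi-honest form of OT.

**Definition 2.3.** Consider a two-party PPT protocol in which a sender outputs $(s_0,s_1)\in\{\pm1\}^2$ and a receiver outputs $(c,y)\in\{0,1\}\times\{\pm1\}$. It is a *$\theta$-weak OT on $K$* if, for every $\pm1$-valued PPT $M$ and all large $\kappa\in K$, each of
$$\Pr[y\ne s_c],\qquad |\mathbb E[(-1)^cM(V_{\rm send})]|,\qquad |\mathbb E[s_{1-c}M(V_{\rm rec})]|$$
is at most $\theta$. It is an *OT on $K$* if all three are negligible on $K$. We say *io-OT exists* if there is an OT on some infinite $K$.

**Fact 2.4** ([Wul07]). *There is an absolute constant $\theta_0>0$ such that a $\theta_0$-weak OT on $K$ implies an OT on $K$.*

The adversaries in [Wul07] also learn whether $y=s_c$, which changes their advantage by at most $2\theta_0$. The result is stated there for $K=\mathbb N$. Its reduction is uniform and black-box and keeps $\kappa$ fixed, so it applies on any $K$. The same is true of the next fact.

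**Fact 2.5** ([GMW87, BNO08]). *Suppose there is an OT on $K$, and let $\delta>0$. Every centrally $\varepsilon$-private algorithm $\mathcal X^n\to\mathcal Z$ can be emulated, to any fixed accuracy in total variation, by a protocol that is $(\varepsilon,\delta)$-private on $K$ against every coalition.*

**Learning Tasks.** Inputs are i.i.d. from an unknown distribution $D$, and a protocol must succeed with probability $3/4-o(1)$ on $K$.

- In *$\alpha$-selection*, $\mathcal X=\{\pm1\}^d$, and the output is a coordinate whose mean is within $\alpha$ of the largest.
- In *parity learning*, examples are uniform on $\{\pm1\}^d$ and labeled by a parity. The output is any hypothesis with error at most $1/5$.
- In *$\alpha$-agnostic parity learning*, $D$ is arbitrary, and the error must be within $\alpha$ of that of the best parity.

For $\phi:\mathcal X\to[-1,1]$, write $D\phi=\mathbb E_{x\sim D}\phi(x)$. A *statistical query* $\phi$ of tolerance $\tau$ returns $D\phi$ up to additive error $\tau$.

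## 3 Limits of Efficient Protocols

Statistical lower bounds rest on the fact that the two sides of a cut are independent given their transcript. Under computational privacy this fact is of no use, since the transcript may determine every input. This section constructs a substitute for the transcript. Proofs are in Appendix A.

### 3.1 Limit Views

Fix $\mathcal P$, $K$, and a distribution $\nu$ on $\mathcal X$ with positive dyadic probabilities. Run $\mathcal P$ on i.i.d. inputs from $\nu$. List all PPT machines with outputs in $\{0,1\}$ as $M_1,M_2,\dots$, and define the *profile* of $C$ by
$$W_C=\big(\Pr[M_j(V_C)=1\mid V_C]\big)_{j\ge1}\in[0,1]^{\mathbb N}.$$

The tuple $(x,z,(W_C)_C)$ lies in a compact metric space that does not depend on $\kappa$. Its law therefore converges weakly along some infinite $K'\subseteq K$. We fix $K'$ and call the limit law $\mathbb P$. Let $\mathcal F_C$ be the $\sigma$-field generated by $W_C$ and the $\mathbb P$-null sets. Our substitute for the transcript is
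$$\mathcal T_C=\mathcal F_C\cap\mathcal F_{\bar C}.$$

The first lemma says that profiles capture efficient computation, even across several executions. A *limit point* is a weak limit of joint laws along a subsequence of $K'$.

**Lemma 3.1.** *Let $\vec W$ and $\vec W'$ be the profiles of $C$ and $\bar C$ in a fixed number of independent executions. Consider PPT machines $M$ that read the views of $C$ in these executions.*

1. *If $M$ outputs a bit, then in every limit point this bit is independent of $\vec W'$ given $\vec W$.*
2. *For every finite-valued Borel function $F$ and every $\zeta>0$, some $M$ satisfies $\Pr[M\neq F(\vec W)]\le\zeta$ in every limit point.*

In particular, computational privacy becomes statistical privacy in the limit.

**Lemma 3.2.** *Under $\mathbb P$, the output $z$ and the inputs of $C$ are $\mathcal F_C$-measurable, and $\mathcal F_{C'}\subseteq\mathcal F_C$ for $C'\subseteq C$. If $\mathcal P$ is $(\varepsilon,\delta)$-private against $C$ on $K$, then*
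$$\mathbb P[E\mid x]\le e^\varepsilon\,\mathbb P[E\mid x']+\delta$$
*for all $E\in\mathcal F_C$ and all $x,x'$ that differ in one user outside $C$.*

### 3.2 Extracting Oblivious Transfer

Suppose $\mathcal F_C$ and $\mathcal F_{\bar C}$ are not independent given $\mathcal T_C$. A spectral argument then gives $\rho\in(0,1)$ and scores $X(W_C)$ and $Y(W_{\bar C})$ with the following property: each side's best prediction of the other's score is about $\rho$ times its own. Sums of these scores behave like a Gaussian channel whose noise neither side knows. Algorithm 1 turns this channel into OT.

> **Algorithm 1** $\mathcal P_{\rm OT}$, one trial
>
> **Parameters:** scores $X,Y$; block length $m$; thresholds $0<r<R$; width $w\in(0,1]$.
>
> 1. Run $\mathcal P$ in two blocks $j\in\{0,1\}$ of $m$ executions each, with inputs from $\nu$. The sender plays $C$ and the receiver plays $\bar C$.
> 2. Let $\bar X_j$ and $\bar Y_j$ be the sums of the scores in block $j$, divided by $\sqrt m$.
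> 3. The sender accepts if $|\bar X_0|,|\bar X_1|\in[1,1+w]$, and sets $s_j=\operatorname{sign}\bar X_j$.
> 4. The receiver accepts if some $c$ has $|\bar Y_c|\ge R$ and $|\bar Y_{1-c}|\le r$, and sets $y=\operatorname{sign}\bar Y_c$.
> 5. Both announce whether they accept. If both do, they output $(s_0,s_1)$ and $(c,y)$.

**Theorem 3.3.** *Either there is an OT on $K'$, or $\mathcal F_C$ and $\mathcal F_{\bar C}$ are independent given $\mathcal T_C$ for every coalition $C$.*

We first analyze Algorithm 1 on the limit profiles. The second part of Lemma 3.1 lets efficient parties implement it. The first part shows that efficient attackers gain nothing over the limit analysis.

## 4 Private Learning

We now turn to learning. Let $\mathrm{out}(D)$ be the limit along $K'$ of the law of $z$ on i.i.d. inputs from $D$. This limit exists for every $D$, since $\nu$ has full support. Proofs for this section are in Appendix B.

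### 4.1 Comparison with a Vector Sum

Fix a reference distribution $U$. Let $\mathcal Q_U$ be the convex set of functions of the form
$$Q(D)=\mathbb E_\phi\big[(D\phi-U\phi)^2\big],$$
where $\phi:\mathcal X\to[-1,1]$ is a random query. Then $\sqrt{Q(D)}$ is the distance between the means, under $D$ and $U$, of a feature vector with $\ell_2$ norm at most one. Let $\mathrm{out}_S(D)$ be the limit output law when the users in $S$ draw from $D$ and all others draw from $U$.

**Theorem 4.1.** *Suppose io-OT does not exist. Let $A_1,A_2,S$ be disjoint sets of parties, where $S$ contains only users. Suppose $\mathcal P$ is $(\varepsilon,\delta)$-private on $K$ against the complement of $A_b\cup\{i\}$ for all $b\in\{1,2\}$ and $i\in S$. Then for every $U$ there is $Q\in\mathcal Q_U$ such that, for every $D$,*
$$\mathrm{TV}\big(\mathrm{out}_S(D),\mathrm{out}(U)\big)\le C_0\Big(|S|\,\varepsilon\sqrt{Q(D)}+|S|^{1.6}\delta\Big),$$
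*where $C_0$ is an absolute constant.*

Privacy gives such a bound for one user, provided everyone else draws from $U$. A plain hybrid argument fails after that, because users already switched to $D$ may learn which query to ask about the next one. We instead double the set of switched users and move the cut as we go. The induction uses the following notion, in which densities, expectations and norms refer to $\mathbb P$.

**Definition 4.2.** Probability densities satisfy $p\approx_{\sigma,\eta}q$ if there are *witnesses* $0\le p'\le p$ and $0\le q'\le q$ with $\mathbb Ep',\mathbb Eq'\ge1-\eta$ and $\|\sqrt{p'}-\sqrt{q'}\|_2\le\sigma$.

**Lemma 4.3.** *Let $t\in(0,1]$. If $p\approx_{\sigma_1,\eta_1}q$ and $q\approx_{\sigma_2,\eta_2}r$, then $p\approx_{\sigma_1+\sigma_2,\,\eta}r$ for*
$$\eta=(1+t)(\eta_1+\eta_2)+2(\sigma_1^2+\sigma_2^2)/t.$$

**Lemma 4.4.** *Let $t\in(0,1]$, and let four densities satisfy $p_{00}p_{11}=p_{10}p_{01}$. If $p_{00}\approx_{\sigma_1,\eta_1}p_{10}$ and $p_{00}\approx_{\sigma_2,\eta_2}p_{01}$, then $p_{10}\approx_{(1+t)\sigma_2,\,\eta}p_{11}$ for*
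$$\eta=(1+3t)(\eta_1+\eta_2)+9(\sigma_1^2+\sigma_2^2)/t.$$

Each doubling multiplies $\sigma^2$ by about $4$ and $\eta$ by about $3$. Since $3<4$, the mass discarded along the way stays of order $\sigma^2$. This gives the linear dependence on $|S|$.

### 4.2 Two-Server Protocols

For two-server protocols, $A_1$ and $A_2$ are the servers and $S$ contains every user.

**Selection and parities.** The hard distributions for these tasks deviate from uniform in orthogonal directions, so each $Q$ is small on most of them.

**Theorem 4.5.** *Suppose io-OT does not exist, and let $\delta\le1/(8C_0n^{1.6})$ and $d\ge4$. An $(\varepsilon,\delta)$-private two-server protocol needs $n=\Omega(\sqrt d/(\alpha\varepsilon))$ users for $\alpha$-selection with $\alpha\le1/2$. It needs $n=\Omega(2^{d/2}/\varepsilon)$ users for parity learning.*

Both bounds are tight up to logarithmic factors and the sampling term. Users secret-share the vector of all attributes, or of all parity scores, and each server adds noise to its share of the sum [Ste20].

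Conversely, given io-OT, Fact 2.5 and the exponential mechanism solve these tasks with $O((\alpha^{-2}+(\alpha\varepsilon)^{-1})\log d)$ and $O(d/\varepsilon)$ users [MT07, KLNRS11]. Take any $n$ above the central bound and below that of Theorem 4.5, and any positive $\delta$ in the stated range. Then **an $n$-user protocol exists on some infinite $K$ if and only if io-OT exists**.

**General tasks.** Theorem 4.1 holds for every reference. We can therefore move the reference toward $D$ until the protocol cannot tell them apart.

> **Algorithm 2** Statistical query simulation of $\mathcal P$
>
> **Parameters:** $\beta\in(0,1)$; $\tau=\min\{1,\beta/(4C_0n\varepsilon)\}$; $T=1+2\tau^{-2}\ln|\mathcal X|$.
>
> 1. Let $U$ be uniform on $\mathcal X$.
> 2. Draw $\lceil\tau^{-2}\ln(T/\beta)\rceil$ copies of the random query that Theorem 4.1 gives for $U$. Ask each with tolerance $\tau$.
> 3. If the answer $v$ to some $\phi$ has $|v-U\phi|>2\tau$, multiply $U$ by $e^{\tau\operatorname{sign}(v-U\phi)\phi}$, normalize, and return to step 2.
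> 4. Otherwise, output a sample from $\mathrm{out}(U)$.

**Theorem 4.6.** *Suppose io-OT does not exist. Let $\mathcal P$ be an $(\varepsilon,\delta)$-private two-server protocol with $\delta\le\beta/(C_0n^{1.6})$. For every $D$, Algorithm 2 runs step 2 at most $T$ times, and its output is within total variation $3\beta$ of $\mathrm{out}(D)$.*

For constant $\beta$, the number of queries is polynomial in $n$ and $\log|\mathcal X|$. We make no claim about running time. Each pass through step 2 is one vector sum, so the protocol of [CJMP22] can answer it with a fresh batch of users.

### 4.3 Robust Shuffle Protocols

When there is only one server, two groups of users can serve as $A_1$ and $A_2$. There is room for both groups when the required honest fraction is below one half.

**Theorem 4.7.** *Suppose io-OT does not exist. Let $\gamma<1/2$, $\alpha\le(1-2\gamma)/20$, $\delta\le1/(8C_0n^{1.6})$ and $d\ge4$. An $(\varepsilon,\delta)$-private $\gamma$-robust protocol needs $\Omega(\sqrt d/(\alpha\varepsilon))$ users for $\alpha$-selection. It needs $\Omega(2^{d/2}/(\alpha\varepsilon))$ users for $\alpha$-agnostic parity learning.*

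## A Proofs for Section 3

### A.1 Proofs for Limit Views

*Proof of Lemma 3.1.* For the first item, fix an execution $i$. Let $g$ be a monomial in the output bit of $M$ and the profile coordinates of the other executions.

Given only the view of $C$ in execution $i$, a PPT machine can produce a bit whose conditional mean equals that of $g$. It simulates the other executions, runs $M$, runs one independent copy of the appropriate machine for each profile factor of $g$, and multiplies the relevant bits. This machine is some $M_j$. Writing $W_i(j)$ for coordinate $j$ of $W_i$, we get
$$\mathbb E[g\,h(W_i,W_i')]=\mathbb E[W_i(j)\,h(W_i,W_i')]$$
for every $\kappa$ and every continuous $h$.

The identity passes to limit points. There it says that $\mathbb E[g\mid W_i,W_i']$ is a function of $W_i$. Monomials span a dense set of continuous functions. Hence, given $W_i$, the profile $W_i'$ is independent of $M$ and the other executions jointly.

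For bounded $\psi$ and $h_i$, we may therefore replace the factors $h_i(W_i')$ in $\mathbb E[\psi(M,\vec W)\prod_ih_i(W_i')]$ by $\mathbb E[h_i(W_i')\mid W_i]$, one at a time. This proves the first item.

For the second item, polynomials with rational coefficients in finitely many coordinates are dense in $L^1$ of the limit law. Choose such polynomials $p_v$, one for each value $v$ of $F$, with
$$\mathbb E\sum_v\big|p_v(\vec W)-\mathbf 1[F(\vec W)=v]\big|\le\zeta.$$
Let $M$ estimate each relevant coordinate from $\kappa$ trials and output a $v$ that maximizes the estimate of $p_v$.

The continuous function $\max_vp_v(\vec W)-p_M(\vec W)$ tends to zero in mean, so it vanishes almost surely in every limit point. There, $M\ne F$ implies $|p_M|+|p_F-1|\ge1$. By Markov's inequality, this has probability at most $\zeta$. ∎

*Proof of Lemma 3.2.* The indicator of each value of $z$, or of an input in $C$, equals a fixed coordinate of $W_C$. So does each coordinate of $W_{C'}$. These equalities define closed sets, so they hold almost surely in the limit.

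For privacy, apply the second item of Lemma 3.1 to the indicator of $E$. Conditioned on any input $x$, the resulting machine disagrees with this indicator with probability at most $\zeta/\nu^n(x)$ in a limit point. Apply Definition 2.2 to the machine, pass to the limit, and let $\zeta\to0$. ∎

### A.2 Proofs for Oblivious Transfer

Throughout this subsection, suppose $\mathcal F_C$ and $\mathcal F_{\bar C}$ are not independent given $\mathcal T_C$.

**Lemma A.1.** *There is $\rho\in(0,1)$ such that, for every $\zeta>0$, there are centered unit-variance scores $X(W_C)$ and $Y(W_{\bar C})$ with*
$$\|\mathbb E[Y\mid\mathcal F_C]-\rho X\|_2\le\zeta,\qquad \|\mathbb E[X\mid\mathcal F_{\bar C}]-\rho Y\|_2\le\zeta.$$

*Proof.* Let $P$ and $P'$ be the orthogonal projections of $L^2(\mathbb P)$ given by conditioning on $\mathcal F_C$ and $\mathcal F_{\bar C}$. The operator $L=PP'P$ is self-adjoint, with spectrum in $[0,1]$.

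Suppose the spectrum lies in $\{0,1\}$. Then $L$ is the projection onto its fixed vectors. These are exactly the vectors fixed by both $P$ and $P'$, so $L=\mathbb E[\,\cdot\mid\mathcal T_C]$. For $\mathcal F_C$-measurable $f$, the vector $f_0=f-Lf$ satisfies $\|P'f_0\|_2^2=\langle Lf_0,f_0\rangle=0$. Thus $\mathbb E[f\mid\mathcal F_{\bar C}]=\mathbb E[f\mid\mathcal T_C]$. This is the conditional independence that we assumed to fail.

The spectrum therefore contains some $\rho^2\in(0,1)$. Take a unit vector $X$ in the spectral subspace of a small interval $[\rho^2-\xi,\rho^2+\xi]\subset(0,1)$. It lies in the range of $L$, so it is $\mathcal F_C$-measurable. It is centered because $L1=1$. Moreover,
$$\|LX-\rho^2X\|_2\le\xi,\qquad \big|\|P'X\|_2^2-\rho^2\big|\le\xi.$$
Set $Y=P'X/\|P'X\|_2$. Then $PY=LX/\|P'X\|_2$, and both claims hold for small $\xi$. ∎

**Lemma A.2.** *For every $\theta>0$, Algorithm 1 has parameters with the following property. When it is run on independent copies of the limit profiles, the event $E$ that both parties accept has probability $\pi>0$, and each of*
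$$\Pr[E,\ y\ne s_c],\qquad \mathbb E\big|\mathbb E[(-1)^c\mathbf 1_E\mid\vec W]\big|,\qquad \mathbb E\big|\mathbb E[s_{1-c}\mathbf 1_E\mid\vec W']\big| \tag{1}$$
*is at most $\theta\pi$.*

*Proof.* **The Gaussian case.** First suppose the pairs $(\bar X_j,\bar Y_j)$ are independent standard Gaussian pairs with correlation $\rho$, and each party sees only its own two sums.

Condition on $\bar Y_0,\bar Y_1,|\bar X_0|,|\bar X_1|$, which determine $E$ and $c$. The conditional mean of $s_j$ is
$$\tanh\big(\rho|\bar X_j|\bar Y_j/(1-\rho^2)\big).$$
On $E$ we have $1\le|\bar X_j|\le2$. A large $R$ and a small $r$ therefore make the first and third quantities in (1) at most $\theta\pi/2$, for every $w\le1$.

Given $\bar X_0$ and $\bar X_1$, the receiver accepts with index $c$ with probability $a(|\bar X_c|)\,b(|\bar X_{1-c}|)$, where $a$ and $b$ are positive continuous functions. When the sender accepts, the ratio of these probabilities for $c=0$ and $c=1$ tends uniformly to one as $w\to0$. A small $w$ thus makes the second quantity at most $\theta\pi/2$. Fix $R$, $r$ and $w$. Then $\pi>0$.

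**Convergence to the Gaussian case.** Take $X,Y$ from Lemma A.1, with $\zeta$ small. Let $\hat Y=\mathbb E[Y\mid\mathcal F_C]$ and $Z=Y-\hat Y$, so that $s^2:=\mathbb EZ^2=1-\rho^2+O(\zeta)$. Within one block,
$$\bar Y=\rho\bar X+B+m^{-1/2}\sum_iZ_i,\qquad B=m^{-1/2}\sum_i(\hat Y_i-\rho X_i).$$
The term $B$ is a function of $\vec W$. Its summands are independent and centered, so $\|B\|_2\le\zeta$.

Given the profiles $W_1,W_2,\dots$, the $Z_i$ are independent and centered. By the strong law, almost surely and for every integer $k\ge0$,
$$\frac1m\sum_{i\le m}\mathbb E\big[Z_i^2\mathbf 1_{|Z_i|>k}\mid W_i\big]\to\mathbb E\big[Z^2\mathbf 1_{|Z|>k}\big].$$
Lindeberg's condition thus holds almost surely. The conditional law of $m^{-1/2}\sum_iZ_i$ tends to $N(0,s^2)$ in Kolmogorov distance.

For large $m$, the conditional law of $\bar Y$ given $\vec W$ is therefore within expected Kolmogorov distance $O_\rho(\zeta)$ of $N(\rho\bar X,1-\rho^2)$. The same holds with the sides exchanged. By the ordinary central limit theorem, we may also take $\bar X$ and $\bar Y$ to be within Kolmogorov distance $\zeta$ of $N(0,1)$.

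Now compute $\pi$ and the quantities in (1) by conditioning on one side's profiles. Each conditional expectation is a finite signed sum of products. The factors are interval indicators for that side's sums and conditional interval probabilities for the other side's sums. Replacing the latter by their Gaussian values costs $O_\rho(\zeta)$ in $L^1$. What remains is a fixed, bounded, almost everywhere continuous function of two independent, nearly Gaussian sums.

All four quantities thus tend to their Gaussian values as $\zeta\to0$, with $m$ chosen large enough for each $\zeta$. The lemma follows. ∎

*Proof of Theorem 3.3.* Suppose independence fails for $C$. Apply Lemma A.2 with $\theta=\min\{\theta_0/5,1/8\}$.

Each party's result in a trial, either rejection or an output, is a finite-valued function of its profiles. By the second item of Lemma 3.1, replace each function by a PPT machine with error $\theta\pi/2$. In every limit point, the real and ideal results then agree except with probability $\theta\pi$. In particular, a real trial is accepted with probability at least $(1-\theta)\pi$.

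Let $M$ be a $\pm1$-valued PPT attacker that sees the sender's views and coins in one trial. Counting the coins of the sender's machine as its own, $M$ is a PPT machine on the $2m$ views of $C$. Consider any limit point of the joint law of $M$, the results and the profiles. The first item of Lemma 3.1 and Lemma A.2 give
$$|\mathbb E[M(-1)^c\mathbf 1_E]|\le\theta\pi$$
for the ideal results. For the real results, this quantity is at most $3\theta\pi$.

Conditioned on acceptance, the advantage of $M$ is therefore at most $3\theta/(1-\theta)<4\theta$. Since this holds in every limit point, the advantage is at most $4\theta$ for all large $\kappa\in K'$. The same argument bounds the receiver's advantage on $s_{1-c}$ and the probability that $y\ne s_c$.

Finally, repeat trials until one is accepted, and output default values after $\kappa$ failures. On $K'$, this fallback has probability $2^{-\Omega(\kappa)}$. The rejected trials are independent of the accepted one, and an attacker can generate them by running the protocol itself. The resulting protocol is thus a $5\theta$-weak OT on $K'$, and Fact 2.4 applies. ∎

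## B Proofs for Section 4

### B.1 Proofs for Section 4.1

We start with three properties of Definition 4.2. Suppose $p\approx_{\sigma,\eta}q$.

- **(P1)** $\mathrm{TV}(p,q)\le\sigma+\eta$. Indeed, Cauchy–Schwarz gives $\|p'-q'\|_1\le2\sigma$.
- **(P2)** $\mathbb E[p\mid\mathcal G]\approx_{\sigma,\eta}\mathbb E[q\mid\mathcal G]$ for every $\sigma$-field $\mathcal G$. Conditioning the witnesses preserves their masses. By conditional Cauchy–Schwarz, it can only increase $\mathbb E\sqrt{p'q'}$.
- **(P3)** If $p$ and $q$ are $\mathcal G$-measurable, $k\ge0$ and $\mathbb E[k\mid\mathcal G]=1$, then $kp\approx_{\sigma,\eta}kq$. As in (P2), the witnesses can be taken $\mathcal G$-measurable. Multiplying them by $k$ then changes neither their masses nor their distance.

*Proof of Lemma 4.3.* Let the witnesses be $(p',q')$ and $(q'',r')$. Put $q^*=\min(q',q'')$ and $g=q^*/q'$, with $g=1$ where $q'=0$. Then $p^*=gp'$ satisfies $\|\sqrt{p^*}-\sqrt{q^*}\|_2\le\sigma_1$.

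We have $\mathbb E(1-g)q'\le\mathbb E(q-q'')\le\eta_2$. The triangle inequality in $L^2$ then gives
$$\mathbb E(1-g)p'\le(\sqrt{\eta_2}+\sigma_1)^2\le(1+t)\eta_2+2\sigma_1^2/t.$$
Hence $\mathbb Ep^*\ge1-\eta$. Define $r^*$ symmetrically. The pair $(p^*,r^*)$ witnesses the claim. ∎

*Proof of Lemma 4.4.* Let $(p',q')$ witness $p_{00}\approx_{\sigma_1,\eta_1}p_{10}$. Replace $q'$ by $\min\{q',(1+t)^2p'\}$, which does not increase the distance. Where this changes $q'$, we have $\sqrt{q'}-\sqrt{p'}>t\sqrt{p'}$, and so
$$q'-p'\le(3/t)\big(\sqrt{q'}-\sqrt{p'}\big)^2.$$
The lost mass is thus at most $3\sigma_1^2/t$. Treat the second pair of witnesses in the same way.

Write the resulting pairs as $(p_{00}a^2,p_{00}u^2)$ and $(p_{00}b^2,p_{00}v^2)$, with $a,b\in[0,1]$ and $u,v\in[0,1+t]$. Let $\mathbb E_0$ be expectation under $p_{00}$. Then
$$\mathbb E_0a^2\ge1-\eta_1,\qquad \mathbb E_0u^2\ge1-\eta_1-3\sigma_1^2/t,\qquad \mathbb E_0(u-a)^2\le\sigma_1^2,$$
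and the same bounds hold for $b,v$ with $\sigma_2,\eta_2$.

Our new witnesses are $p_{00}u^2b^2\le p_{10}$ and $p_{00}u^2v^2\le p_{11}$. The second inequality uses the product identity. Their squared distance is $\mathbb E_0u^2(b-v)^2\le(1+t)^2\sigma_2^2$. The first has mass
$$\mathbb E_0u^2b^2\ge\mathbb E_0u^2-(1+t)^2\eta_2\ge1-\eta.$$

For the second, use $(u^2-1)_+\le3\min\{t,|u-a|\}$ and $(1-v^2)_+\le1-b^2+2|b-v|$. These give
$$\mathbb E_0(u^2-1)_+(1-v^2)_+\le3t\eta_2+6\sigma_1\sigma_2.$$
Together with the symmetric bound,
$$\begin{aligned}\mathbb E_0u^2v^2&=\mathbb E_0u^2+\mathbb E_0v^2-1+\mathbb E_0(u^2-1)(v^2-1)\\&\ge1-(1+3t)(\eta_1+\eta_2)-3(\sigma_1^2+\sigma_2^2)/t-12\sigma_1\sigma_2\\&\ge1-\eta.\end{aligned}$$
This proves the lemma. ∎

*Proof of Theorem 4.1.* For $I\subseteq S$, let
$$f^I=\prod_{i\in I}\frac{D(x_i)}{\nu(x_i)}\prod_{i\notin I}\frac{U(x_i)}{\nu(x_i)}.$$
This is the density of the limit law when the users in $I$ draw from $D$ and the rest from $U$. For a coalition $H$, let $f_H^I$ collect the factors that belong to $H$. By Theorem 3.3,
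$$p_H^I:=\mathbb E[f^I\mid\mathcal T_H]=\mathbb E[f^I_H\mid\mathcal T_H]\;\mathbb E[f^I_{\bar H}\mid\mathcal T_H]. \tag{2}$$
Note that $p_H^I=p_{\bar H}^I$. Call $H$ *separating* if it contains one of $A_1,A_2$ and is disjoint from the other.

We may assume $S\ne\emptyset$. Put $J=\lceil\log_2|S|\rceil$ and $t_j=(7/8)^{J-j}$. Starting from $(a_0,b_0,c_0)=(16\varepsilon^2,0,8\delta)$, define
$$a_{j+1}=4e^{4t_j}a_j,\qquad b_{j+1}=3e^{4t_j}b_j+78a_j/t_j,\qquad c_{j+1}=3e^{4t_j}c_j.$$

**Claim.** *Let $j\le J$, let $H$ be separating, and let $I\subseteq S\cap H$ have $|I|\le2^j$. There are $Q,Q'\in\mathcal Q_U$ such that, for every $D$,*
$$p_H^\emptyset\approx_{\sigma,\eta}p_H^I\quad\text{with}\quad\sigma^2=a_jQ(D),\qquad\eta=b_jQ'(D)+c_j.$$

**Base case.** The empty set is trivial, so let $I=\{i\}$. Write $k_D=p_H^{\{i\}}$, and write $k_x$ when $D$ is the point mass at $x\in\mathcal X$. Then $k_D=\sum_xD(x)k_x$ and $k_U=p_H^\emptyset$.

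The coalition $\bar H$ avoids $A_b\cup\{i\}$ for some $b$, and $\mathcal T_H\subseteq\mathcal F_{\bar H}$. Averaging Lemma 3.2 over inputs gives
$$\mathbb E(k_x-e^\varepsilon k_U)_+\le\delta,\qquad\mathbb E(e^{-\varepsilon}k_U-k_x)_+\le\delta.$$
Clip $k_x$ to $[e^{-\varepsilon}k_U,e^\varepsilon k_U]$. Since $e^\varepsilon-1\le2\varepsilon$, at each sample point $\omega$ we can write
$$k_x=k_U\big(1+2\varepsilon\phi_\omega(x)\big)+e_x,\qquad|\phi_\omega(x)|\le1,\qquad\mathbb E|e_x|\le2\delta.$$
Drawing $\omega$ with density $k_U$ gives a random query $\phi_\omega$ that does not depend on $D$. Let $Q\in\mathcal Q_U$ be the function it defines.

With $\Delta=D\phi_\omega-U\phi_\omega$, we have $k_D-k_U=2\varepsilon k_U\Delta+e$, where $\mathbb E|e|\le4\delta$. We choose witnesses pointwise.

- Where $|k_D-k_U|>4\varepsilon k_U|\Delta|$, lower both densities to their minimum. Here $|k_D-k_U|\le2|e|$, so this removes mass at most $8\delta$.
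- Elsewhere, keep both densities. Here $(\sqrt{k_D}-\sqrt{k_U})^2\le16\varepsilon^2k_U\Delta^2$, and the right side has expectation $a_0Q(D)$.

**Inductive step.** Split $I$ into $I_1$ and $I_2$, each of size at most $2^j$. Let $G=H\setminus I_1$. Both $G$ and $\bar G$ are separating, with $I_1\subseteq\bar G$ and $I_2\subseteq G$. The hypothesis for $(H,I_1)$, $(\bar G,I_1)$ and $(G,I_2)$ gives
$$p_H^\emptyset\approx_{\sigma_0,\eta_0}p_H^{I_1},\qquad p_G^\emptyset\approx_{\sigma_1,\eta_1}p_G^{I_1},\qquad p_G^\emptyset\approx_{\sigma_2,\eta_2}p_G^{I_2}.$$
By (2), $p_G^\emptyset\,p_G^I=p_G^{I_1}p_G^{I_2}$. Lemma 4.4 with $t=t_j$ therefore compares $p_G^{I_1}$ with $p_G^I$.

Next we move this comparison back to the cut $H$. We have $f_{\bar G}^{I_1}=f_{\bar G}^I$. Let $k=f_{\bar G}^I/\mathbb E[f_{\bar G}^I\mid\mathcal T_G]$, with $k=1$ where the denominator vanishes. For $I'\in\{I_1,I\}$, conditional independence gives
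$$\mathbb E[f^{I'}\mid\mathcal F_{\bar G}]=f_{\bar G}^{I'}\,\mathbb E[f_G^{I'}\mid\mathcal T_G]=k\,p_G^{I'}.$$
Since $\mathcal T_H\subseteq\mathcal F_{\bar H}\subseteq\mathcal F_{\bar G}$, it follows that $p_H^{I'}=\mathbb E[k\,p_G^{I'}\mid\mathcal T_H]$. By (P3) and (P2), the comparison holds for $p_H^{I_1}$ and $p_H^I$ with the same parameters.

Lemma 4.3 with $t=t_j$ now yields $p_H^\emptyset\approx_{\sigma,\eta}p_H^I$, where
$$\sigma^2\le2e^{4t_j}(\sigma_0^2+\sigma_2^2),\qquad \eta\le e^{4t_j}(\eta_0+\eta_1+\eta_2)+\frac{26}{t_j}(\sigma_0^2+\sigma_1^2+\sigma_2^2).$$
Because $\mathcal Q_U$ is convex, these bounds have the claimed form at level $j+1$. This proves the claim.

**Conclusion.** Since $\sum_{j<J}t_j\le7$, we have $a_j=O(4^j\varepsilon^2)$ and $c_J=O(3^J\delta)$. Also,
$$b_J=O\Big(\sum_{j<J}3^{J-j}\,\frac{4^j\varepsilon^2}{t_j}\Big)=O\Big(4^J\varepsilon^2\sum_{j<J}(6/7)^{J-j}\Big)=O(4^J\varepsilon^2).$$
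Apply the claim with $H=A_1\cup S$ and $I=S$, and let $Q''=(Q+Q')/2$. The output is $\mathcal T_H$-measurable. By (P1), the total variation distance is at most
$$O\Big(|S|\varepsilon\sqrt{Q''(D)}+|S|^2\varepsilon^2Q''(D)+|S|^{\log_23}\delta\Big).$$
The first term dominates the second unless it exceeds one, in which case the theorem is trivial. Finally, $\log_23<1.6$. ∎

### B.2 Proofs for Sections 4.2 and 4.3

Both lower bounds use the following families, with $U$ uniform on $\mathcal X$.

- For selection, $N=d$, and $D_j$ is $U$ conditioned on coordinate $j$ being $1$.
- For parities, $N=2^d$, and $D_j$ is $U$ conditioned on the label agreeing with the $j$-th parity.

In both cases, the numbers $D_j\phi-U\phi$ are distinct Fourier coefficients of $\phi$. Bessel's inequality and Jensen's inequality give
$$\frac1N\sum_j\sqrt{Q(D_j)}\le N^{-1/2}\qquad\text{for every }Q\in\mathcal Q_U. \tag{3}$$

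Let $D_j^\lambda=(1-\lambda)U+\lambda D_j$. Suppose no output is correct for two of the $D_j^\lambda$. A successful protocol then satisfies
$$\frac1N\sum_j\mathrm{TV}\big(\mathrm{out}(D_j^\lambda),\mathrm{out}(U)\big)\ge\frac34-\frac1N\ge\frac12. \tag{4}$$

*Proof of Theorem 4.5.* For selection, take $\lambda=2\alpha$, so that only $j$ is correct for $D_j^\lambda$. For parities, take $\lambda=1$. Distinct parities disagree on half of all examples, so no hypothesis has error at most $1/5$ for two of them.

We have $Q(D_j^\lambda)=\lambda^2Q(D_j)$. Theorem 4.1, (3) and (4) now give
$$\tfrac12\le C_0n\varepsilon\lambda N^{-1/2}+\tfrac18,$$
which proves both bounds. ∎

*Proof of Theorem 4.6.* Consider an update, and replace $\phi$ by $-\phi$ if needed, so that $D\phi-U\phi>\tau$. By Hoeffding's lemma, the update decreases $\mathrm{KL}(D\|U)$ by
$$\tau D\phi-\ln\mathbb E_Ue^{\tau\phi}\ge\tau(D\phi-U\phi)-\tau^2/2>\tau^2/2.$$
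The initial divergence is at most $\ln|\mathcal X|$, so step 2 runs at most $T$ times.

Suppose the function $Q$ for the current $U$ has $Q(D)>16\tau^2$. Since $(D\phi-U\phi)^2\le4$, a random query has $|D\phi-U\phi|>3\tau$ with probability at least $7\tau^2/4$. Any such query forces an update. The algorithm therefore stops at this $U$ with probability at most $\beta/T$.

With probability at least $1-\beta$, the final $U$ thus has $Q(D)\le16\tau^2$. For such a $U$, Theorem 4.1 gives
$$\mathrm{TV}(\mathrm{out}(D),\mathrm{out}(U))\le4C_0n\varepsilon\tau+\beta\le2\beta.$$
Adding the failure probability gives $3\beta$. ∎

*Proof of Theorem 4.7.* Take $\lambda=5\alpha\le(1-2\gamma)/4$. For selection, only $j$ is correct for $D_j^\lambda$. For parities, excess error at most $\alpha$ under $D_j^\lambda$ means error at most $1/5$ under $D_j$. So (4) holds in both cases.

Let $S$ contain each user independently with probability $\lambda$. Then $\mathrm{out}(D_j^\lambda)=\mathbb E_S\,\mathrm{out}_S(D_j)$. By Markov's inequality, $|S|\le(1-2\gamma)n$ except with probability $1/4$.

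For each such $S$, choose disjoint sets $A_1,A_2$ of $\lfloor\gamma n\rfloor$ users outside $S$. The complement of $A_b\cup\{i\}$ omits at least $\gamma n$ users, so Theorem 4.1 applies. Average its bound over $j$ using (3), and then over $S$. Together with (4), this gives
$$\tfrac12\le C_0\lambda n\varepsilon N^{-1/2}+\tfrac18+\tfrac14.$$
Hence $n=\Omega(\sqrt N/(\alpha\varepsilon))$. ∎
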